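# Stationary-Point Search on Periodic Domains Without a Trap Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d\ge2$ and $0<\varepsilon\le1$, and let $f:\mathbb T^d\to\mathbb R$ have a 1-periodic $C^1$ lift with 1-Lipschitz gradient. Li proved that a deterministic algorithm can find a queried point $x$ with $\|\nabla f(x)\|\le\varepsilon$ using

$$O_d\big(\varepsilon^{-2(d-1)/(d+1)}\big)$$

exact value–gradient queries. We give a shorter, self-contained proof. It consists of two substitutions into the smoothness inequality and one induction on a finite lattice. The induction applies to every dyadic block and every starting point in it. Consequently there is no trap to create or maintain, no confinement lemma for trajectories, and no separate final phase. A rounding rule replaces the analysis of minimizers on faces. The algorithm uses only function values, and the same proof gives the known bound for constrained stationarity on the cube.

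## 1 Introduction

When may a search for a stationary point discard part of its domain? The Cut-and-Flow method answers with a certificate: it keeps a box together with a point lower than the whole boundary of that box. This certificate, called an *exact trap* by Li (n.d.), accounts for much of the analysis. One must build a first trap, show that descent cannot leave it, restore it after each cut, and extract a stationary point from the last one.

These obligations disappear if the recursion is given a different task:

> *From any point of a lattice block, find a point that is no higher and has no substantially lower neighbor in that block.*

This task has no precondition. Descent stays in the block because only moves within the block are considered. The whole discrete torus is a block, and on it the task is the original problem.

The cost calculation is the familiar one. Rescale so that the lattice has unit spacing, and divide a block of side $2r$ by walls into blocks of side $r$. Sampling the walls at spacing $\delta$ finds their minimum to within $O_d(\delta^2)$. Another $O_d(\delta^2)$ descent moves either complete the task or pass below all the walls. One level of recursion therefore costs

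$$O_d\big((r/\delta)^{d-1}+\delta^2\big), \tag{1.1}$$

which is $O_d(r^{2(d-1)/(d+1)})$ when $\delta\asymp r^{(d-1)/(d+1)}$. Summing over dyadic $r\le\sqrt d/\varepsilon$ gives Li's Theorem 3.1 in full: every $d\ge2$, every $0<\varepsilon\le1$, every 1-smooth $f$ on the torus, and no logarithmic loss.

The bound and the algorithmic plan are due to earlier authors. Vavasis (1993) started descent from the best point of a grid. Bubeck and Mikulincer (2024, Theorem 3) applied this to separators and obtained the exponent above on the cube, with an extra logarithm. Li removed the logarithm on the torus by adapting the mesh to the current scale. Ou, Paudice, and Wang (2027, Theorem 2 and Section 2.3) removed it on the cube. Their proof uses projected gradient steps, an invariant on previously cut facets, and a separate final phase. Li's Theorem 3.5 already uses neighbor descent for integer potentials on a three-dimensional lattice. Its proof keeps the trap and its initialization, and it is not used to derive the smooth theorem.

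The tools used here also have precedents. The induction is the separator recursion for local search of Llewellyn, Tovey, and Trick (1989), in the form commonly taught for finding a peak in a matrix. Subdivision into subcubes appears, for example, in Brânzei and Li (2021). Ou, Paudice, and Wang use the same rescaling, bound grid errors by randomized rounding, and also treat value-only queries. Our rounding rule is a deterministic counterpart of theirs. It selects a cell vertex from the signs of the gradient, as is done in Lipschitz global optimization (Kvasov and Sergeyev, 2013).

The contribution is to combine these tools so that the trap invariant and its supporting lemmas are unnecessary. We claim no new rate, and we do not treat Li's results on balanced cubes or on $\mathbb R^d$. No result from the cited papers is used in the proof.

**Organization.** Section 2 sets up the lattice and proves the two consequences of smoothness. Section 3 proves the theorem. Section 4 compares the proof with Li's.

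## 2 Lattice, sinks, and rounding

Norms are Euclidean. A function $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is *1-smooth* if its periodic lift is $C^1$ with 1-Lipschitz gradient. A query at $x$ returns the exact value $f(x)$; if the oracle also returns $\nabla f(x)$, we ignore it. All ties are broken by a fixed order.

Given $d\ge2$ and $0<\varepsilon\le1$, let $n$ be the least power of two with $n\ge\sqrt d/\varepsilon$. Thus $2\le n<2\sqrt d/\varepsilon$. Put

$$F(x)=n^2f(x/n),\qquad\text{so that}\qquad \nabla F(x)=n\nabla f(x/n). \tag{2.1}$$

A value of $F$ costs one query. Since $\nabla F$ is 1-Lipschitz, integrating it along a segment gives the smoothness inequality

$$F(x+s)\le F(x)+\langle\nabla F(x),s\rangle+\tfrac12\|s\|^2. \tag{2.2}$$

By periodicity, $F$ is defined on $\Lambda=(\mathbb Z/n\mathbb Z)^d$. The *neighbors* of $x\in\Lambda$ are the points $x\pm e_i$.

**Definition 2.1 (Drops and sinks).** A *drop* is a move from $x$ to a neighbor $z$ with $F(z)<F(x)-\frac12$. A point of $B\subseteq\Lambda$ is a *sink of $B$* if it has no drop to a point of $B$.

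**Lemma 2.2 (Sinks are nearly stationary).** *If $y$ is a sink of $\Lambda$, then $\|\nabla f(y/n)\|\le\varepsilon$.*

*Proof.* For each $i$ and both signs, (2.2) gives

$$-\tfrac12\le F(y\pm e_i)-F(y)\le\pm\partial_iF(y)+\tfrac12 .$$

Hence $|\partial_iF(y)|\le1$, and $\|\nabla f(y/n)\|\le\sqrt d/n\le\varepsilon$ by (2.1). $\square$

**Lemma 2.3 (Downhill rounding).** *Let $u\in\mathbb Z^d$ and let $\delta$ be a positive integer. Set $v_i=\delta\lfloor u_i/\delta\rfloor$ if $\partial_iF(u)\ge0$, and $v_i=\delta\lceil u_i/\delta\rceil$ otherwise. Then*

$$F(v)\le F(u)+d\delta^2/2 .$$

*Proof.* Each product $\partial_iF(u)(v_i-u_i)$ is nonpositive, and $\|v-u\|^2\le d\delta^2$. Apply (2.2). $\square$

Only the analysis performs this rounding, so the algorithm does not need the signs of the derivatives.

## 3 Recursion on dyadic blocks

Set

$$\alpha=\frac{2(d-1)}{d+1}\in\big[\tfrac23,2\big),\qquad C_d=3^dd+8d^2 .$$

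**Theorem 3.1 (Li's periodic bound).** *Let $d\ge2$ and $0<\varepsilon\le1$. There is a deterministic algorithm that, for every 1-smooth $f:\mathbb T^d\to\mathbb R$, returns a queried point $x$ with $\|\nabla f(x)\|\le\varepsilon$ after at most*

$$1+3dC_d\,\varepsilon^{-\alpha}=O_d\big(\varepsilon^{-2(d-1)/(d+1)}\big)$$

*exact value queries. For $d=3$ this is $O(1/\varepsilon)$.*

*Proof idea.* Sample the walls of a block, descend below them, and recurse in the sub-block reached. The answer that comes back is too low to lie on a wall. All its neighbors are therefore in the sub-block, so it is also a sink of the larger block.

For a power of two $R$ with $1\le R\le n$, a *block of side $R$* is the image in $\Lambda$ of $a+\{0,\dots,R\}^d$, where $a\in R\mathbb Z^d$. The block of side $n$ is $\Lambda$ itself, and a block of side $2r$ is a union of blocks of side $r$. Since $R$ divides $n$, divisibility of a coordinate by $R$ is well defined on $\Lambda$.

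**Lemma 3.2 (Finding a sink).** *Let $B$ be a block of side $2r\ge2$, and let $p\in B$ be any queried point. With at most $3C_dr^\alpha$ further queries, a deterministic procedure finds a queried sink $y$ of $B$ with $F(y)\le F(p)$.*

*Proof.* We use induction on $r\in\{1,2,4,\dots\}$. Let $\delta$ be the least power of two with $\delta\ge r^{\alpha/2}$. Then $\delta<2r^{\alpha/2}$, and $\delta$ divides $r$ because $\alpha<2$. Define the walls and their sample by

$$W=\{u\in B:\ r\text{ divides some }u_i\},\qquad N=\{v\in W:\ \delta\text{ divides every }v_i\}.$$

The procedure has three steps.

1. **Sample.** Query $N$ and move to the lowest point of $N\cup\{p\}$.
2. **Descend.** Repeat $d\delta^2$ times: query the neighbors in $B$ of the current point; return the current point if it is a sink of $B$, and otherwise follow a drop within $B$.
3. **Recurse.** Let $q$ be the point reached, and let $B'\subseteq B$ be a block of side $r$ containing $q$. Return the result of the procedure on $(B',q)$.

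*Correctness.* A point returned in Step 2 is as required. Suppose Step 3 is reached. Take any $u\in W$, represented in the cube $a+\{0,\dots,2r\}^d$ that defines $B$, and round it to $v$ by Lemma 2.3. The point $v$ stays in this cube, since $a_i$ and $a_i+2r$ are multiples of $\delta$. A coordinate divisible by $r$ is unchanged by the rounding. So $v\in N$, and Step 2 began no higher than $v$. It then made $d\delta^2$ drops, whence $F(q)<F(v)-d\delta^2/2\le F(u)$. Thus

$$F(q)<F(u)\qquad\text{for every }u\in W. \tag{3.1}$$

If $r=1$, then $q\in B=W$ and (3.1) is impossible. So Step 3 is never reached in this case, which starts the induction.

If $r\ge2$, the recursive call returns a queried sink $y$ of $B'$ with $F(y)\le F(q)\le F(p)$. By (3.1), $y\notin W$. No coordinate of $y$ is divisible by $r$, so every neighbor of $y$ lies in $B'$. Hence $y$ is a sink of $B$.

*Queries.* The set $W$ consists of at most three slices in each of the $d$ directions. Since $(1-\alpha/2)(d-1)=\alpha$,

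$$|N|\le3d\,(2r/\delta+1)^{d-1}\le3^dd\,(r/\delta)^{d-1}\le3^dd\,r^\alpha .$$

Step 2 uses at most $2d\cdot d\delta^2\le8d^2r^\alpha$ queries. Each recursive call halves $r$, so the total is at most $C_dr^\alpha/(1-2^{-\alpha})$. This is at most $3C_dr^\alpha$ because $\alpha\ge2/3$. $\square$

*Proof of Theorem 3.1.* Query $p=0$ and apply Lemma 3.2 to $B=\Lambda$, with $r=n/2$. It returns a queried sink $y$ of $\Lambda$, and $x=y/n$ satisfies $\|\nabla f(x)\|\le\varepsilon$ by Lemma 2.2. The query bound follows from $r^\alpha\le(\sqrt d/\varepsilon)^\alpha\le d\,\varepsilon^{-\alpha}$. $\square$

**Remark 3.3 (The cube).** Suppose instead that $f$ is differentiable near $[0,1]^d$ and that its gradient is 1-Lipschitz on this cube. Take $\Lambda=\{0,\dots,n\}^d$ without identifications, and use the blocks contained in it. Lemma 3.2 holds with the same proof, which applies (2.2) only between points of a block. At a sink $y$ of $\Lambda$, the inequality in Lemma 2.2 gives $\partial_iF(y)\ge-1$ when $y_i<n$, and $\partial_iF(y)\le1$ when $y_i>0$. Thus $-\nabla f(y/n)$ is within distance $\sqrt d/n\le\varepsilon$ of the outward normal cone of the cube at $y/n$. This recovers the upper bound of Ou, Paudice, and Wang (2027, Theorem 2), with the query count of Theorem 3.1.

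## 4 What the recursion removes

Table 1 lists the components of Li's proof and what becomes of each.

**Table 1.** The two proofs of the periodic theorem. Numbers in the left column refer to Li's paper.

| Li's proof | This proof |
|---|---|
| Exact-trap invariant (Definition 2.4) | Not needed: the starting point is arbitrary |
| Descent along whole segments and confinement (Lemmas 2.1 and 2.5) | Not needed: moves are restricted to the block |
| Seam initialization (Lemma 3.3) | Not needed: the torus is a block |
| Strata and first-order optimality on faces (Definition 2.2, Lemma 2.3) | Downhill rounding of an arbitrary wall point |
| Boundary and interior cases for a face minimizer (Lemma 3.2) | No case distinction |
| Longest-side bisection and a truncated mesh width | The side halves at every call |
| Diameter stopping rule and an interior critical point | The sink inequality of Lemma 2.2 |

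The two proofs share the balance (1.1) and the step of descending below a sampled separator. They use that step differently. In a trap argument, the resulting inequality is passed to all later stages as a hypothesis. Here (3.1) is proved and used within a single call, and the recursive call assumes nothing about the values on its own boundary. This is why one lemma covers the first stage, the last stage, the torus, and the cube.

The proof leaves two matters untouched.

1. **Dependence on the dimension.** The constant $C_d$ is exponential in $d$. The same is true of Li's algorithm, whose meshes contain all vertices of a face.
2. **Optimality on the torus.** For deterministic search on the cube with $d\ge4$, Ou, Paudice, and Wang (2027, Theorem 2) show that the rate is optimal up to polylogarithmic factors. We prove no lower bound for the periodic problem.
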